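# A characterization of the weighted metrics in which the empirical copula process converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical copula process is known to converge weakly after division by a power $\omega<1/2$ of a fixed function that vanishes on parts of the boundary of the unit cube. Such weights ignore the copula and are typically of the wrong order near the corners. Without strengthening the usual smoothness and exponential mixing assumptions, we replace them by weights that follow the variance of the process. More generally, we give a necessary and sufficient condition for weighted weak convergence which involves no restriction on the shape of the weight. For i.i.d. data it describes all admissible weights. For polynomially mixing time series we find the exact range of exponents. The results are applied to rank statistics with rapidly growing scores and to weights estimated from the data.

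*Keywords:* Empirical copula process; weighted weak convergence; strong mixing; Fréchet–Hoeffding bounds; rank statistics.

## 1 Introduction

A functional limit theorem yields limit laws for those statistics that are continuous in the underlying metric. Dividing the process by a weight enlarges this class, and the smaller the weight, the larger the class. It is therefore natural to ask how small the weight may be.

For ordinary empirical processes the question has a long history. In the i.i.d. case it is answered by the Chibisov–O'Reilly theorem (see Csörgő et al., 1986) and by its extensions to sets (Alexander, 1987a; Einmahl et al., 1988). Strongly mixing data are treated by Shao and Yu (1996) in dimension one, and by Harel and Puri (1987) and Dedecker et al. (2026) in higher dimensions. The last paper allows completely monotone weights whose reciprocal has a moment of order $p>2$. It assumes exponential mixing and does not involve ranks.

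For the empirical copula process $\hat{\mathbb C}_n$, after early work of Rüschendorf (1976), the basic result is Theorem 2.2 of Berghaus, Bücher and Volgushev (2017). Let
$$g(u)=\min_{j}\Big\{u_j\wedge\max_{k\ne j}(1-u_k)\Big\},\qquad u\in[0,1]^d .$$
Under exponential mixing and a bound on the second derivatives of the copula $C$, they show that, for $0<\omega<1/2$,
$$\sup_{u\in[c/n,\,1-c/n]^d}|\hat{\mathbb C}_n(u)-\bar{\mathbb C}_n(u)|/g(u)^\omega=o_P(1).\tag{1.1}$$
Here $\bar{\mathbb C}_n$ is the linearized process, and they also prove that $\bar{\mathbb C}_n/g^\omega$ converges weakly. Berghaus and Segers (2018) extended the result to the set $\{g\ge c/n\}$ and to the empirical beta copula, and Kojadinovic and Stemikovskaya (2019) extended it to subsampling. The weight is $g^\omega$ in all three papers.

This weight can be far too large. For the bivariate independence copula and i.i.d. data, the limit has standard deviation $t(1-t)$ at $(t,t)$, while $g(t,t)^\omega>\sqrt t$ for small $t$. No other function of $g$ repairs this, because $g$ takes the same value at $(t,1/2)$, where the standard deviation is of order $\sqrt t$.

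We show that the right scale is a function $h\le(d-1)g$ which depends on $C$. For $d=2$ it is the distance from $C$ to the nearer Fréchet–Hoeffding bound,
$$h(u)=\min\{C(u),\;u_1-C(u),\;u_2-C(u),\;1-u_1-u_2+C(u)\}.\tag{1.2}$$
Under the assumptions of Berghaus et al. (2017), the process may be divided by $h^\omega$, and even by $\sqrt h$ times a power of $\log(1/h)$. The main theorem goes further. An arbitrary weight $w\ge\mathrm{const}\times\sqrt h$ is admissible *if and only if* the Gaussian limit is almost surely $o(w)$ as $w\to0$. For i.i.d. data the lower bound on $w$ is necessary too. Convergence holds on the whole cube, with the weight bounded below at a level within a logarithmic factor of the unavoidable $n^{-1/2}$. A second theorem covers all mixing rates $O(k^{-b})$ with $b>1$, with exponents that cannot be improved.

Several ideas are borrowed. The link between smoothness and variance is a version of the inequality of Glaeser (1963) for nonnegative functions. Our linearization is a local form of the representation of Stute (1984) and Segers (2012). The principle that tightness of the Gaussian limit can imply convergence over a class of small entropy goes back, for i.i.d. data, to Giné and Zinn (1984) and Alexander (1987b).

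Section 2 states the main results and Section 3 gives two applications. The proofs are in Section 4. They rely on three lemmas, which are proved in Section 5.

## 2 Weighted empirical copula processes

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^d$, $d\ge2$, with continuous marginal c.d.f.s $F_j$ and copula $C$. Put $U_{ij}=F_j(X_{ij})$. We regard the law $P$ of $U_i$, and the empirical measure $P_n$ of $U_1,\dots,U_n$, as measures on $(0,1]^d$. We write $\alpha_n=\sqrt n(P_n-P)$, evaluated at sets or functions. With $F_{nj}$ the marginal empirical c.d.f.s and $\hat U_{ij}=nF_{nj}(X_{ij})/(n+1)$, define
$$\hat C_n(u)=\frac1n\sum_{i=1}^n\mathbf 1(\hat U_i\le u),\qquad \hat{\mathbb C}_n=\sqrt n(\hat C_n-C).$$
For $t\in[0,1]$, let $\bar t=t\wedge(1-t)$ and $\tau(t)=t(1-t)$, so that $\tau(t)\le\bar t\le2\tau(t)$.

**Condition 2.1.** Let $V_j=\{u\in[0,1]^d:0<u_j<1\}$. For all $j,k$, the copula has a continuous partial derivative $\dot C_j$ on $V_j$ and a continuous second partial derivative $\ddot C_{jk}$ on $V_j\cap V_k$. For some $K\ge1$,
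$$|\ddot C_{jk}(u)|\le K\{\tau(u_j)\tau(u_k)\}^{-1/2},\qquad u\in V_j\cap V_k .$$

Bounds of this form appear in Omelka et al. (2009). The condition is implied by the one in Segers (2012) and Berghaus et al. (2017), where the right-hand side is $K\min\{1/\tau(u_j),1/\tau(u_k)\}$. Derivatives with respect to $u_j$ are set to zero outside $V_j$. Let
$$\psi_u(x)=\mathbf 1(x\le u)-C(u)-\sum_{j=1}^d\dot C_j(u)\{\mathbf 1(x_j\le u_j)-u_j\},$$
and put $\bar{\mathbb C}_n(u)=\alpha_n(\psi_u)$ and $\sigma^2(u)=P\psi_u^2$.

With $\mathcal F_i=\sigma(X_k:k\le i)$, the strong mixing coefficients are
$$\alpha^{[X]}(k)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:A\in\mathcal F_0,\ B\in\sigma(X_i:i\ge k)\}.$$
The long-run covariance is $\Gamma(f,f')=\sum_{i\in\mathbb Z}\operatorname{Cov}\{f(U_0),f'(U_i)\}$.

Suppose that $\alpha^{[X]}(k)=O(k^{-b})$ for some $b>1$. By Theorem 7.3 of Rio (2000), $u\mapsto\alpha_n((0,u])$ converges weakly in $\ell^\infty([0,1]^d)$ to a centered Gaussian process $\alpha_C$ with continuous paths and covariance given by $\Gamma$. Hence $\bar{\mathbb C}_n\rightsquigarrow\mathbb C_C$, where
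$$\mathbb C_C(u)=\alpha_C(u)-\sum_{j=1}^d\dot C_j(u)\,\alpha_C(1,\dots,1,u_j,1,\dots,1).$$
This process has continuous paths and covariance $\Gamma(\psi_u,\psi_v)$. For i.i.d. data its variance is $\sigma^2$.

We first determine the order of $\sigma^2$. A point $u$ divides the cube into $2^d$ cells
$$Q_e(u)=\{x\in(0,1]^d:\mathbf 1(x_j\le u_j)=e_j\text{ for all }j\},\qquad e\in\{0,1\}^d,$$
with probabilities $p_e(u)=P(Q_e(u))$. Let $\pi(e)=e_1\cdots e_d$ and
$$h(u)=\min_{\ell}\sum_{e:\,\ell(e)\ne\pi(e)}p_e(u),\tag{2.1}$$
where $\ell$ runs through the affine functions on $\mathbb R^d$. Thus $h(u)$ is the least mass that must be discarded to make $\mathbf 1(x\le u)$ an affine function of the marginal indicators. For $d=2$, the function $\pi$ is affine on any three vertices of the square but not on all four, which gives (1.2).

**Proposition 2.2.** *We have $h\le(d-1)g$. Under Condition 2.1, there is a constant $K'$, depending only on $d$ and $K$, such that $h/K'\le\sigma^2\le K'h$ on $[0,1]^d$.*

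The gap between $h$ and $g$ is not confined to special cases. For the independence copula, $h(t,\dots,t)\le t^d$. For every bivariate copula with $C(u)\ge u_1u_2$, which includes all extreme-value copulas, $h(t,1-t)\le t^2$. In both cases $g=t$ when $t\le1/2$.

By a *weight* we mean any function $w:[0,1]^d\to[0,\infty)$. Neither continuity nor monotonicity is required. We set $\mathbb C_C/w=0$ on $\{w=0\}$ and, with $\sup\emptyset=0$,
$$\Xi_w(\eta)=\sup_{u:\,0<w(u)\le\eta}|\mathbb C_C(u)|/w(u).$$

**Theorem 2.3 (Characterization of admissible weights).** *Suppose that Condition 2.1 holds and that $\alpha^{[X]}(k)=O(a^k)$ for some $a\in(0,1)$. Let $\varepsilon_n\to0$ with $\sqrt n\,\varepsilon_n/\log^4n\to\infty$. Let $w$ be a weight with*
$$w\ge c_0\sqrt h\quad\text{for some }c_0>0.\tag{2.2}$$
*Then*
$$\sup_{u\in[0,1]^d}\frac{|\hat{\mathbb C}_n(u)-\bar{\mathbb C}_n(u)|}{w(u)\vee\varepsilon_n}=o_P(1),\tag{2.3}$$
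*and the following statements are equivalent:*

*(a) $\hat{\mathbb C}_n/(w\vee\varepsilon_n)$ converges weakly in $\ell^\infty([0,1]^d)$ to a tight limit;*

*(b) $\Xi_w(\eta)\to0$ almost surely as $\eta\downarrow0$.*

*If they hold, the limit is $\mathbb C_C/w$. For i.i.d. data, (a) fails for every weight that violates (2.2).*

**Corollary 2.4.** *In the setting of Theorem 2.3, statements (a) and (b) hold whenever*
$$w\ge c_0\sqrt h\,\log^\beta(8/h)$$
*with $\beta>1$, the right-hand side being zero where $h=0$. In particular, they hold for $w=h^\omega$ and $w=\sigma^{2\omega}$ with $0<\omega<1/2$. For i.i.d. data, $\beta>1/2$ suffices.*

**Remark 2.5.** (i) Take $w=g^\omega$ and $\varepsilon_n=n^{-\lambda}$ with $\omega<\lambda<1/2$. For large $n$ we have $w\vee\varepsilon_n=w$ on $\{g\ge c/n\}$. This recovers (1.1) and the known limit theorem for $\hat{\mathbb C}_n/g^\omega$ on that set.

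(ii) The function $t\mapsto\hat{\mathbb C}_n(t,1,\dots,1)$ has jumps of size at least $n^{-1/2}$. If $w$ vanishes on this edge, as $h$ and $g$ do, convergence to $\mathbb C_C/w$ requires $\sqrt n\,\varepsilon_n\to\infty$. We do not claim that the power $4$ of the logarithm is optimal, nor that $\beta>1$ is optimal for dependent data.

(iii) For i.i.d. data, the corollary is false for $\beta=1/2$, even for a copula with bounded continuous second derivatives. In general, therefore, the logarithm cannot be reduced to the iterated logarithm of the Chibisov–O'Reilly theory. The corollary also fails if Condition 2.1 is replaced by Hölder continuity of the gradient, of any order less than one. Both examples are in Section 4.5.

Under polynomial mixing the scale is still $h$, but the exponents change.

**Theorem 2.6 (Polynomial mixing).** *Let $b>1$, and put*
$$\theta=\frac{b-1}{2b},\qquad\kappa=\frac{b-1}{2(b+1)}.$$

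*(i) Suppose that Condition 2.1 holds and that $\alpha^{[X]}(k)=O(k^{-b})$. Let $w\ge c_0h^\omega$ and $\varepsilon_n=n^{-\lambda}$, where $c_0>0$, $0<\omega<\theta$ and $0<\lambda<\kappa$. Then (2.3) holds and*
$$\hat{\mathbb C}_n/(w\vee\varepsilon_n)\rightsquigarrow\mathbb C_C/w\quad\text{in }\ell^\infty([0,1]^d),\text{ with a tight limit}.\tag{2.4}$$

*(ii) For every $d\ge2$ there is a stationary sequence with independence copula and $\alpha^{[X]}(k)=O(k^{-b})$ for which (2.4), with $w=h^\omega$, $\varepsilon_n=n^{-\lambda}$ and $\omega,\lambda>0$, fails whenever $\omega\ge\theta$ or $\lambda\ge\kappa$.*

The exponent $\theta$ appears in Shao and Yu (1996) for the univariate empirical process, under the restriction $b>1+\sqrt2$.

## 3 Applications

Throughout this section we assume Condition 2.1 and exponential mixing.

### 3.1 Bivariate rank statistics

Let $d=2$ and $R_n=n^{-1}\sum_{i=1}^nJ_1(\hat U_{i1})J_2(\hat U_{i2})$. Suppose that both scores grow like $\bar t^{\,-\nu}$. Theorem 3.3 of Berghaus et al. (2017) requires $|J_1J_2|\le\mathrm{const}\times g^{-\omega}$, and hence $\nu<1/4$, whatever the copula. This restriction comes from the corners, where $h$ improves on $g$.

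Let $p^*(u)=p_e(u)$ with $e_j=\mathbf 1(u_j<1/2)$. This is the probability of the cell between $u$ and the nearest corner. Consider the condition
$$p^*(u)\le\mathrm{const}\times(\bar u_1\bar u_2)^\gamma,\qquad u\in(0,1)^2.\tag{3.1}$$
It always holds with $\gamma=1/2$. It holds with $\gamma=1$ if $C$ has a bounded density.

**Theorem 3.1.** *Assume (3.1) for some $\gamma\in[1/2,1]$. Let $J_1,J_2$ be continuously differentiable on $(0,1)$ with $|J_j'(t)|\le\mathrm{const}\times\bar t^{\,-1-\nu}$, where $0<\nu<\gamma/2$. Then*
$$\sqrt n\,\{R_n-\mathbb EJ_1(U_{11})J_2(U_{12})\}\rightsquigarrow\int_{(0,1)^2}\mathbb C_C(u)J_1'(u_1)J_2'(u_2)\,du,$$
*and the limit is centered normal.*

For i.i.d. data, the ranges $\nu<1/4$ for general copulas and $\nu<1/2$ for bounded densities go back to Ruymgaart et al. (1972).

**Example 3.2 (Rank autocorrelations).** Let $X_i=(Y_i,Y_{i-1})$, where $(Y_i)$ is a stationary Gaussian AR(1) series with coefficient $\rho\in(-1,1)$. The sequence is exponentially mixing, and its copula satisfies Condition 2.1 (Segers, 2012). The hypercontractive inequality of Nelson (1973) gives (3.1) with $\gamma=1/(1+|\rho|)$. Hence $R_n$ is asymptotically normal for
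$$\nu<\frac1{2(1+|\rho|)}.$$
Up to the endpoint, this is the whole range in which a product score of this growth is square integrable. Indeed, the heaviest corner squares of side $t$ have probability $t^{2\gamma+o(1)}$.

### 3.2 Estimated weights

Unlike $g$, the function $h$ is unknown in practice. It can be estimated without smoothing. Let $\hat p_e(u)$ be the proportion of pseudo-observations in $Q_e(u)$, and define $\hat h_n$ by (2.1) with $\hat p_e$ in place of $p_e$.

**Corollary 3.3.** *Let $0<\omega<1/2$, $t_n\to0$ and $nt_n/\log^2n\to\infty$. Then $\hat{\mathbb C}_n/(\hat h_n\vee t_n)^\omega\rightsquigarrow\mathbb C_C/h^\omega$ in $\ell^\infty([0,1]^d)$.*

This gives the limit laws of Kolmogorov–Smirnov and Cramér–von Mises statistics whose weights adapt to the dependence in each corner.

## 4 Proofs

We write $\lesssim$ for inequality up to a constant that does not depend on $n$ or on the points and sets involved. Outer probabilities are used where necessary. We also use the standard covariance inequalities (see Rio, 2000): if $\xi$ and $\zeta$ depend on parts of the series separated by lag $k$, then
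$$|\operatorname{Cov}(\xi,\zeta)|\le4\alpha^{[X]}(k)\|\xi\|_\infty\|\zeta\|_\infty,\qquad|\operatorname{Cov}(\xi,\zeta)|\le8\alpha^{[X]}(k)^{1/2}\|\xi\|_2\|\zeta\|_\infty.\tag{4.1}$$

### 4.1 Proofs of Theorems 2.3 and 2.6(i)

Both theorems rest on a deterministic result that needs only one property of the sample. A *box* is a product of subintervals of $(0,1]$, which may be single points. For $\delta>0$ and $\mu\in(0,1/2]$, let $\Omega_n(\delta,\mu)$ be the event that
$$|P_n(B)-P(B)|\le\delta^{1-\mu}\{P(B)\vee\delta\}^\mu\quad\text{for all boxes }B.\tag{4.2}$$

**Proposition 4.1.** *We have $\lim_{M\to\infty}\liminf_n\mathbb P\{\Omega_n(M\delta_n,\mu)\}=1$ in each of the following cases:*

*(i) $\alpha^{[X]}(k)=O(a^k)$ with $a<1$, $\mu=1/2$ and $\delta_n=(\log n)^2/n$;*

*(ii) $\alpha^{[X]}(k)=O(k^{-b})$ with $b>1$, $0<\mu<\theta$ and $\delta_n=n^{-1/(2-2\mu)}$.*

**Theorem 4.2 (Local Stute representation).** *Assume Condition 2.1. Let $\delta\ge1/n$ and $H=h\vee\delta$. Almost surely on $\Omega_n(\delta,\mu)$, for all $u$ and $e$,*
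$$|\bar{\mathbb C}_n(u)|\lesssim\sqrt n\,\delta^{1-\mu}H(u)^\mu,\tag{4.3}$$
$$|\hat{\mathbb C}_n(u)-\bar{\mathbb C}_n(u)|\lesssim\sqrt n\,\delta^{1-\mu}\{\delta H(u)\}^{\mu/2},\tag{4.4}$$
$$|\hat p_e(u)-p_e(u)|\lesssim\sqrt{\delta\{p_e(u)\vee\delta\}}.\tag{4.5}$$
*The constants depend only on $d$ and $K$.*

These results are proved in Sections 4.2 and 4.3. In both cases of Proposition 4.1 they give $\|\hat{\mathbb C}_n-\bar{\mathbb C}_n\|_\infty=o_P(1)$, so that $\hat{\mathbb C}_n\rightsquigarrow\mathbb C_C$.

Write $w_n=w\vee\varepsilon_n$. Since $\mathbb C_C$ is continuous and every subset of the graph of $w$ is separable, $\Xi_w(\eta)$ is a supremum over a fixed countable set. In particular it is measurable.

**Lemma 4.3.** *Suppose that $\hat{\mathbb C}_n\rightsquigarrow\mathbb C_C$, that $\varepsilon_n\to0$, and that*
$$\lim_{\eta\downarrow0}\limsup_n\mathbb P\Big(\sup_{w\le\eta}|\hat{\mathbb C}_n|/w_n>x\Big)=0\quad\text{for all }x>0.\tag{4.6}$$
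*Then (2.4) holds.*

*Proof.* For fixed $\eta>0$ we have $w_n=w$ on $\{w>\eta\}$ eventually. Hence
$$\mathbf 1(w>\eta)\hat{\mathbb C}_n/w_n\rightsquigarrow Z_\eta:=\mathbf 1(w>\eta)\mathbb C_C/w .$$
Apply the portmanteau theorem to the supremum over $\{\eta'<w\le\eta\}$ and let $\eta'\downarrow0$. By (4.6), $\Xi_w(\eta)\to0$ in probability, and then almost surely by monotonicity. Thus $\mathbb C_C/w$ is the almost sure uniform limit of the tight elements $Z_\eta$, and is itself tight. To conclude, test against a bounded Lipschitz function, use (4.6), and let first $n\to\infty$ and then $\eta\downarrow0$. ∎

*Proof of Theorem 2.6(i).* Since $\theta/(2-2\theta)=\kappa$, we can choose $\mu\in(\omega,\theta)$ with $\mu/(2-2\mu)>\lambda$. Let $\delta=M\delta_n$ as in Proposition 4.1(ii). Then $\sqrt n\,\delta^{1-\mu}=M^{1-\mu}$ and $\delta^\mu=o(\varepsilon_n)$. On $\Omega_n(\delta,\mu)$, uniformly on the cube,
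$$\frac{|\bar{\mathbb C}_n|}{w_n}\lesssim\frac{H^\mu}{w_n}\lesssim h^{\mu-\omega}+o(1),\qquad\frac{|\hat{\mathbb C}_n-\bar{\mathbb C}_n|}{w_n}\lesssim\Big(\frac{H^\mu}{w_n}\Big)^{1/2}\Big(\frac{\delta^\mu}{\varepsilon_n}\Big)^{1/2}=o(1).$$
This proves (2.3). It also proves (4.6), because $h\le(\eta/c_0)^{1/\omega}$ on $\{w\le\eta\}$. ∎

*Proof of Theorem 2.3.* Take $\mu=1/2$ and $\delta=M(\log n)^2/n$. We have $w_n\gtrsim\sqrt H$ and $w_n\ge\varepsilon_n$, so $w_n\gtrsim H^{1/4}\varepsilon_n^{1/2}$. By (4.4), on $\Omega_n(\delta,1/2)$ the left-hand side of (2.3) is of order at most
$$\sqrt n\,\delta^{3/4}\varepsilon_n^{-1/2}\lesssim\{\log^3n/(\sqrt n\,\varepsilon_n)\}^{1/2}\to0.$$
This proves (2.3).

*(b) implies (a).* Under (b), $\Xi_w(1)$ is almost surely finite. As the supremum of a bounded Gaussian process, it is integrable (van der Vaart and Wellner, 1996, Appendix A.2). Dominated convergence gives $\mathbb E\Xi_w(\eta)\to0$.

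Fix $\eta$. Partition $[0,1]^d$ by the cubes $\prod_j[\frac{k_j}{n+1},\frac{k_j+1}{n+1})$, $0\le k_j\le n+1$. On each of them $\hat C_n$ is constant, so $\hat{\mathbb C}_n$ oscillates by at most $d/\sqrt n$. From each nonempty intersection of such a cube with $\{w\le\eta\}$, select a point where $w_n$ is at most twice its infimum over that intersection. The selected points form a deterministic set $T_n$ of size at most $(n+2)^d$. By (2.3),
$$\sup_{w\le\eta}\frac{|\hat{\mathbb C}_n|}{w_n}\le2\max_{T_n}\frac{|\hat{\mathbb C}_n|}{w_n}+\frac d{\sqrt n\,\varepsilon_n}\le2\max_{u\in T_n}\Big|\alpha_n\Big(\frac{\psi_u}{w_n(u)}\Big)\Big|+o_P(1).$$

The functions $\psi_u/w_n(u)$ are centered and bounded by $(d+1)/\varepsilon_n$. They are bounded in $L^2(P)$ by Proposition 2.2 and (2.2), and they vanish $P$-a.e. when $w(u)=0$. Lemma 5.3 therefore gives
$$\limsup_n\mathbb E\Big[1\wedge\max_{u\in T_n}|\alpha_n(\psi_u/w_n(u))|\Big]\le L\,\mathbb E\Xi_w(\eta).$$
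Thus (4.6) holds, and Lemma 4.3 applies.

*(a) implies (b).* Let $Z$ be the limit. By (2.3), and because $\bar{\mathbb C}_n(u)=0$ a.s. when $w(u)=0$, the finite-dimensional distributions of $Z$ are those of $\mathbb C_C/w$. A tight Gaussian process has a totally bounded index set and uniformly continuous paths in its $L^2$ semimetric (van der Vaart and Wellner, 1996, Example 1.5.10). Since $Z(0)=0$, it suffices to show that $\mathbb C_C(u^k)/w(u^k)\to0$ in $L^2$ whenever $0<w(u^k)\to0$.

Put $f_k=\psi_{u^k}/w(u^k)$. These functions are bounded in $L^2(P)$. Since $h(u^k)\to0$, relation (4.11) below gives $P|f_k|\to0$. For fixed $v$, each term of the series $\Gamma(f_k,\psi_v)$ thus tends to zero. By (4.1), the terms are dominated by a multiple of $\alpha^{[X]}(|i|)^{1/2}$. Hence $\Gamma(f_k,\psi_v)\to0$.

Every $L^2$ limit point of $\mathbb C_C(u^k)/w(u^k)$ therefore lies in the closed span of the variables $\mathbb C_C(v)$ and is orthogonal to all of them. So it is zero. By total boundedness, the whole sequence tends to zero.

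*Necessity of (2.2).* Let the data be i.i.d., and let (a) hold for some weight $w$, with limit $Z$. If $w(u)=0$, then $\hat{\mathbb C}_n(u)=O_P(\varepsilon_n)$, so $\sigma(u)=0$. Otherwise $Z(u)$ is normal with variance $\sigma^2(u)/w^2(u)$. These variances are bounded because $\|Z\|_\infty<\infty$ a.s. Proposition 2.2 now yields (2.2). ∎

### 4.2 Proof of Proposition 4.1

It suffices to prove (4.2) with $\delta=\delta_n$ and an extra factor $O_P(1)$ on the right. Indeed, a factor $M\ge1$ is absorbed by replacing $\delta_n$ with $M^2\delta_n$.

Choose $m$ with $n\le2^m<2n$. A *grid box* is a product of intervals $(k2^{-m},l2^{-m}]$. Every box $B$ satisfies $B^-\subset B\subset B^+$ for grid boxes with $P(B^+\setminus B^-)\le2d/n$. Then $|\alpha_n(B)|\le\max_\pm|\alpha_n(B^\pm)|+2d/\sqrt n$. Since $\delta_n\ge1/n$ eventually, only grid boxes need to be considered. There are $O(n^{2d})$ of them. We use the notation of Lemma 5.2.

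*Case (i).* Let $q=\lceil A\log n\rceil$. If $A$ is large, Lemma 5.2(i), applied to one box at a time, gives $\mathbb E\max_BR(B)^2=o(1/n)$. Apply Lemma 5.2(ii) with $t=\{\delta_n/(P(B)\vee\delta_n)\}^{1/2}$, followed by Markov's inequality and a union bound. With probability tending to one, all grid boxes satisfy
$$|\alpha_n(B)|\le\frac2{\sqrt n}+t\sqrt nP(B)+\frac{(2d+1)q\log n}{t\sqrt n}\lesssim\sqrt{n\delta_n\{P(B)\vee\delta_n\}}.$$

*Case (ii).* Let $p\in[\delta_n,1]$, and let $A_1,\dots,A_N$ be disjoint sets of probability at most $p$. Take $q=\lceil p^{-1/b}\rceil$ and $t=p^{\theta-1}n^{-1/2}$. Then $t\le1$, because $p^{1-\theta}\ge\delta_n^{1-\mu}=n^{-1/2}$. Lemma 5.2 and Jensen's inequality give
$$\mathbb E\max_l|\alpha_n(A_l)|\le2\,\mathbb E\max_l|R(A_l)|+t\sqrt n\,p+\frac{q\log(2N)}{t\sqrt n}\lesssim p^\theta\log(2N).\tag{4.7}$$
Here we used $q^{(1-b)/2}\le p^\theta$ and $1-1/b=2\theta$.

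Each grid interval is a disjoint union of dyadic intervals, with at most two of each length. So each grid box is a disjoint union of dyadic boxes, with at most $2^d$ of each shape $2^{-k_1}\times\dots\times2^{-k_d}$. Consider a shape with $\max_jk_j=k$. Its dyadic boxes are disjoint, there are at most $2^{dk}$ of them, and each has probability at most $2^{-k}$.

Let $S(p)$ be the maximum of $|\alpha_n(B)|$ over grid boxes with $P(B)\le p$, and fix $\mu'\in(\mu,\theta)$. Applying (4.7) to each shape, we get
$$\mathbb ES(p)\lesssim\sum_{k=0}^m(1+k)^d\{(p\wedge2^{-k})\vee\delta_n\}^\theta\le p^{\mu'}\sum_{k=0}^m(1+k)^d(2^{-k}\vee\delta_n)^{\theta-\mu'}\lesssim p^{\mu'}.$$
The last step uses $m=O(\log n)$ and $\delta_n\le n^{-1/2}$. Consequently,
$$\mathbb E\max_B\frac{|\alpha_n(B)|}{\{P(B)\vee\delta_n\}^\mu}\le\sum_{l\ge0:\,2^{-l}\ge\delta_n}2^{(l+1)\mu}\,\mathbb ES(2^{-l})=O(1).$$
Since $\sqrt n\,\delta_n^{1-\mu}=1$, this is the claim. ∎

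### 4.3 Proofs of Proposition 2.2 and Theorem 4.2

Only finitely many index sets occur in (2.1). We may thus fix a finite family of affine functions, depending only on $d$, in which the minimum is always attained. Given $u$, take a minimizer $\ell$ from this family and put $c_e=\pi(e)-\ell(e)$. The numbers $c_e$ and the coefficients of $\ell$ are bounded in terms of $d$, and
$$c_e\ne0\quad\text{implies}\quad p_e(u)\le h(u).$$
For all $v$ and $x$,
$$\mathbf 1(x\le v)=\ell\{\mathbf 1(x_1\le v_1),\dots,\mathbf 1(x_d\le v_d)\}+\sum_ec_e\mathbf 1_{Q_e(v)}(x).\tag{4.8}$$
Integration gives $C(v)=\ell(v)+\sum_ec_ep_e(v)$. Differentiating this identity at $v=u$, we find
$$\psi_u=\sum_ec_e\psi_{e,u},\tag{4.9}$$
where, with $\dot p_{e,j}=\partial p_e/\partial u_j$,
$$\psi_{e,u}(x)=\mathbf 1_{Q_e(u)}(x)-p_e(u)-\sum_j\dot p_{e,j}(u)\{\mathbf 1(x_j\le u_j)-u_j\}.\tag{4.10}$$
Coordinates with $u_j\in\{0,1\}$ contribute nothing to either side. Since $P|\psi_{e,u}|\le2p_e(u)+2\sum_j\tau(u_j)|\dot p_{e,j}(u)|$, Lemma 5.1(iii) gives
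$$P|\psi_u|=o\{\sqrt{h(u)}\}\quad\text{as }h(u)\to0.\tag{4.11}$$

*Proof of Proposition 2.2.* The choice $\ell=0$ gives $h(u)\le C(u)\le\min_ju_j$. The choice $\ell(e)=e_j$ gives $h(u)\le u_j-C(u)\le\sum_{k\ne j}(1-u_k)$. Hence $h\le(d-1)g$.

By Lemma 5.1(i), $P\psi_{e,u}^2\lesssim p_e(u)$. Thus (4.9) yields $\sigma^2\lesssim h$.

For the lower bound, consider the sets $E\subset\{0,1\}^d$ on which $\pi$ agrees with no affine function. For each of them, $\pi|_E$ has positive supremum distance from the restrictions of affine functions. Let $c>0$ be the smallest of these distances. On $Q_e(u)$, the function $\psi_u$ equals $\pi(e)-\ell'(e)$ for a certain affine $\ell'$. By the choice of $c$, $\pi$ agrees with an affine function on $\{e:|\pi(e)-\ell'(e)|<c\}$. The remaining cells therefore have total probability at least $h(u)$, and $\sigma^2(u)\ge c^2h(u)$. ∎

*Proof of Theorem 4.2.* Let $D_n=P_n-P$, $S_j(t)=\{x:x_j\le t\}$ and $G_{nj}(t)=P_n(S_j(t))$. Applying (4.2) to $S_j(t)$ or its complement gives
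$$|D_nS_j(t)|\le\delta^{1-\mu}(\bar t\vee\delta)^\mu\le\sqrt{\delta\bar t}+\delta.\tag{4.12}$$
Applying it to $\{x:x_j=t\}$ shows that the jumps of $G_{nj}$ are at most $\delta$.

*The linear term.* Let $c_e\ne0$. Since $|\dot p_{e,j}|\le1$ and $2\mu\le1$, Lemma 5.1(i) gives
$$|\dot p_{e,j}(u)|(\bar u_j\vee\delta)^\mu\le\{\dot p_{e,j}(u)^2(\bar u_j\vee\delta)\}^\mu\lesssim H(u)^\mu.$$
Now (4.3) follows from (4.2), (4.9), (4.10) and (4.12).

*The ranks.* Almost surely, $\hat U_{ij}=nG_{nj}(U_{ij})/(n+1)$. Let $v_j=\max\{U_{ij}:\hat U_{ij}\le u_j\}$, with $\max\emptyset=0$. Then $\hat U_{ij}\le u_j$ if and only if $U_{ij}\le v_j$. Hence $\hat C_n(u)=P_n((0,v])$ and $\hat p_e(u)=P_n(Q_e(v))$.

Moreover, $G_{nj}(v_j)$ is the largest value of $G_{nj}$ that does not exceed $(1+1/n)u_j$. Therefore
$$|G_{nj}(v_j)-u_j|\le\delta.\tag{4.13}$$
Put $\Delta_j=v_j-u_j$. By (4.12) and (4.13), $|\Delta_j|\le2\delta+\sqrt{\delta\bar u_j}+\sqrt{\delta|\Delta_j|}$. The last term is at most $(\delta+|\Delta_j|)/2$, so
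$$|v_j-u_j|\le5\delta+2\sqrt{\delta\bar u_j},\qquad j=1,\dots,d.\tag{4.14}$$
Lemma 5.1(ii) gives $|p_e(v)-p_e(u)|\lesssim\sqrt{\delta\{p_e(u)\vee\delta\}}$. Together with (4.2) for $Q_e(v)$, this proves (4.5).

*The remainder.* By (4.8) and (4.13),
$$\hat C_n(u)-C(u)=\sum_ec_e\{P_n(Q_e(v))-p_e(u)\}+O(\delta).$$
Fix $e$ with $c_e\ne0$, and put $r=\sqrt{\delta H(u)}\ge\delta$. By (4.13), $\Delta_j=-D_nS_j(v_j)+O(\delta)$. Lemma 5.1(ii) then shows that
$$\begin{aligned}P_n(Q_e(v))-p_e(u)-D_n\psi_{e,u}={}&\{D_nQ_e(v)-D_nQ_e(u)\}\\&-\sum_j\dot p_{e,j}(u)\{D_nS_j(v_j)-D_nS_j(u_j)\}+O(\delta).\end{aligned}$$

We have $Q_e(u)\cap Q_e(v)=Q_e(v')$ for a point with $v_j'\in\{u_j,v_j\}$, and this point also satisfies (4.14). Each of $Q_e(u)\setminus Q_e(v')$ and $Q_e(v)\setminus Q_e(v')$ is a disjoint union of $d$ boxes and has probability $O(r)$ by Lemma 5.1(ii). By (4.2), the first term on the right is $O(\delta^{1-\mu}r^\mu)$.

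By (4.2) and Lemma 5.1(ii), the $j$th summand of the second term is bounded in absolute value by
$$|\dot p_{e,j}(u)|\,\delta^{1-\mu}(|\Delta_j|\vee\delta)^\mu\le\delta^{1-\mu}(|\dot p_{e,j}(u)\Delta_j|\vee\delta)^\mu\lesssim\delta^{1-\mu}r^\mu.$$
Finally, $\delta\le\delta^{1-\mu}r^\mu$. Summing over $e$ and using (4.9) proves (4.4). ∎

### 4.4 Proof of Corollary 2.4

Let $\beta_0=1$, or $\beta_0=1/2$ for i.i.d. data. The function $\varphi(p)=\sqrt p\log^{\beta_0}(8/p)$ is increasing on $[0,1]$. Extend $\alpha_C$ to boxes by taking increments, and to step functions by linearity.

If $|f|\le1$ and $P(f\ne0)\le p$, then $|\operatorname{Cov}\{f(U_0),f(U_k)\}|\le p\wedge4\alpha^{[X]}(k)$. Hence $\Gamma(f,f)\lesssim p\log^{2\beta_0-1}(8/p)$. In particular, the boxes have polynomial covering numbers in the $L^2$ semimetric of $\alpha_C$. Dudley's entropy bound gives
$$\mathbb E\sup_{P(B)\le p}|\alpha_C(B)|\lesssim\varphi(p).$$
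By Borell's inequality, this supremum exceeds a suitable multiple of $\varphi(p)$ with probability at most $p$. The Borel–Cantelli lemma along $p=2^{-l}$ yields a finite random variable $\xi$ such that $|\alpha_C(B)|\le\xi\varphi(P(B))$ for all boxes.

For $c_e\ne0$, Lemma 5.1(i) gives
$$|\dot p_{e,j}(u)|\,\varphi(\bar u_j)\le\varphi\{\dot p_{e,j}(u)^2\bar u_j\}\lesssim\varphi(h(u)).$$
By (4.9), $|\mathbb C_C|\lesssim\xi\varphi(h)$. On $\{w\le\eta\}$ we have $h\le(\eta/c_0)^2$, so (b) holds for $\beta>\beta_0$. ∎

### 4.5 Proofs of Theorem 2.6(ii) and Remark 2.5(iii)

*Proof of Theorem 2.6(ii).* We use a multivariate version of a Markov chain of Doukhan et al. (1994). On $(0,1]^d$, let $r(x)=x_1^{1/b}$ and $\varrho(dx)=r(x)\,dx/\int r$. From $x$, the chain jumps to an independent draw from $\varrho$ with probability $r(x)$, and otherwise stays at $x$. Its transition operator $Tf=(1-r)f+r\varrho(f)$ is self-adjoint and positive semidefinite on $L^2(dx)$. Lebesgue measure is invariant, so the stationary chain has the independence copula.

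*Mixing rate.* We argue as in Liggett (1991). For centered $f$ with $|f|\le1$ and for $0<s\le1$,
$$\|f\|_2^2\le\int\{f-\varrho(f)\}^2\le s^{-1}\int r\{f-\varrho(f)\}^2+4s^b=s^{-1}\langle f,(I-T)f\rangle+4s^b.$$
Choosing $s^b=\|f\|_2^2/8$ gives $\langle f,(I-T)f\rangle\gtrsim\|f\|_2^{2+2/b}$. Since $I-T^2\ge I-T$, the numbers $y_k=\|T^kf\|_2^2$ satisfy $y_k-y_{k+1}\gtrsim y_k^{1+1/b}$. Thus $y_k\lesssim k^{-b}$, uniformly in $f$. By the Markov property, $\alpha^{[X]}(2k)$ is at most the supremum of $|\langle T^kf,T^kf'\rangle|$ over such $f,f'$. This is $O(k^{-b})$.

*Failure for $\omega\ge\theta$.* Let $f$ be bounded and centered. Then $f/r\in L^1$ and $(I-T)(f/r)=f$. Telescoping, and using that $T^kf\to0$ boundedly in measure, we get $\sum_{k\ge0}\langle f,T^kf\rangle=\int f^2/r$. Hence
$$\Gamma(f,f)=\int f^2(2/r-1)\ge\int f^2/r.$$
At $u=(t,1/2,1,\dots,1)$ with $0<t\le1/2$, we have
$$\psi_u(x)=\{\mathbf 1(x_1\le t)-t\}\{\mathbf 1(x_2\le1/2)-1/2\}$$
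and $h(u)\asymp t$. So $f_t=\psi_u/h(u)^\omega$ satisfies $\int f_t^2/r\gtrsim t^{2\theta-2\omega}$.

Tightness of $\mathbb C_C/h^\omega$ would make $\{f_t\}$ relatively compact in $L^2(dx/r)$. For $\omega>\theta$, this family is unbounded. For $\omega=\theta$, it tends to zero pointwise as $t\to0$, while its norms stay away from zero. In both cases relative compactness fails.

*Failure for $\lambda\ge\kappa$.* After the first jump, the holding times are i.i.d. with mean $1/\int r<2$. For $k\ge2$, they exceed $k$ with probability
$$\int(1-r)^kd\varrho\gtrsim\int_{r\le1/k}r\gtrsim k^{-b-1}.$$
With probability tending to one, the first $\lfloor n/2\rfloor$ of them are completed by time $n$. With probability bounded away from zero, one of these exceeds $n^{1/(b+1)}$. In that case $t\mapsto\hat{\mathbb C}_n(t,1,\dots,1)$ has a jump of size at least $n^{1/(b+1)-1/2}=n^{-\kappa}$. Since $h=0$ on this edge, (2.4) fails. ∎

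*Proof of Remark 2.5(iii).* For $\nu>-1$, let $k_\nu$ be the 1-periodic function that vanishes on $[0,1/2]$, is proportional to $(t-1/2)^\nu(1-t)$ on $(1/2,1]$, and has integral one over a period. Then $k_\nu(x_1+x_2)$ is a copula density. If $u_1,u_2\in[s,1/2]$ and $u_1+u_2=1/2+s$, then, as $s\to0$,
$$C(u)\asymp s^{2+\nu},\qquad\dot C_1(u)=\dot C_2(u)\asymp s^{1+\nu}.$$

For $\nu=1$, the second derivatives of $C$ are bounded and continuous. Let $s=1/(2m)$ and $u^i=(is,\,1/2-(i-1)s)$ for $i=1,\dots,m$. The sets $(0,u^i]$ have a common probability $p\asymp s^3$ and intersect in $P$-null sets. Representing the Brownian bridge $\alpha_C$ by white noise, we obtain
$$\mathbb C_C(u^i)=\sqrt p\,\xi_i+O_P(s^2)$$
uniformly in $i$, with independent standard normal $\xi_i$. It follows that $\max_i|\mathbb C_C(u^i)|/\sqrt{p\log(8/p)}\to\sqrt{2/3}$ in probability. Since $h(u^i)\le p$, statement (b) fails for $w=\sqrt{h\log(8/h)}$.

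For $-1<\nu<0$, the gradient of $C$ is Hölder continuous of order $1+\nu$. At $u_1=u_2=1/4+s/2$ we have $\sqrt{C(u)}=o(s^{1+\nu})$, so $\sigma(u)\asymp s^{1+\nu}$. On the other hand, $h(u)\lesssim s^{2+\nu}$. Thus $\sigma/h^\omega$ is unbounded for $(1+\nu)/(2+\nu)<\omega<1/2$, which rules out a bounded limit. ∎

### 4.6 Proofs of Theorem 3.1 and Corollary 3.3

*Proof of Theorem 3.1.* We work on $\Omega_n(\delta,1/2)$ with $\delta=(\log n)^3/n$. The probability of this event tends to one. By (4.13), the margins of $\hat C_n$ differ from the identity by at most $\delta$. The difference is $\bar t$ when $\bar t<1/(n+1)$. Integration by parts gives
$$\Big|\frac1n\sum_iJ_j(\hat U_{ij})-\int_0^1J_j\Big|\lesssim\delta n^\nu=o(n^{-1/2}).$$
We may therefore subtract constants and assume that $J_j(1/2)=0$. Then
$$J_j(x)=\int_0^1\{\mathbf 1(t\ge1/2)-\mathbf 1(x\le t)\}J_j'(t)\,dt.$$
Fubini's theorem, which applies by (3.1), yields
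$$\sqrt n\{R_n-\mathbb EJ_1(U_{11})J_2(U_{12})\}=\int W_n(u)J_1'(u_1)J_2'(u_2)\,du.$$
Here $W_n=\pm\sqrt n(\hat p^*-p^*)$, the sign depends on the quadrant, and $\hat p^*$ is the empirical version of $p^*$. Expanding the product of the two indicator differences shows that $|W_n-\hat{\mathbb C}_n|\le2\sqrt n\,\delta$.

Let $m(u)=(\bar u_1\bar u_2)^\gamma$. Choose $\nu/\gamma<\omega<\lambda<1/2$ and put $w=m^\omega$. Since $h\le p^*\lesssim m$, Corollary 2.4 gives $W_n/(w\vee n^{-\lambda})\rightsquigarrow\mathbb C_C/w$ on $(0,1)^2$.

It remains to treat the set $A_n=\{u\in(0,1)^2:m(u)<n^{-\lambda/\omega}\}$. If $\hat p^*(u)>0$ for some $u\in A_n$, then $m(\hat U_i)<n^{-\lambda/\omega}$ for some $i$. Apply (4.14) at the point $\hat U_i$, for which $v=U_i$. The coordinates of $\hat U_i$ are at distance at least $1/(n+1)$ from $0$ and $1$, so
$$m(U_i)\lesssim(n\delta)^2m(\hat U_i)\le n^{-\lambda/\omega}\log^6n.$$
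The set $\{m\le x\}$ is covered by $O(\log(8/x))$ corner rectangles of area at most $2x^{1/\gamma}$. By (3.1), $P(m\le x)\lesssim x\log(8/x)$. Since $\lambda/\omega>1$, a union bound over $i$ shows that $\hat p^*=0$ on $A_n$ with probability tending to one. In that case, on $A_n$,
$$|W_n|/w\lesssim\sqrt n\,m^{1-\omega}\le n^{\omega-1/2}\to0.$$
Thus $W_n/w\rightsquigarrow\mathbb C_C/w$. Finally, $\int w|J_1'J_2'|<\infty$ because $\gamma\omega>\nu$, and the continuous mapping theorem completes the proof. ∎

*Proof of Corollary 3.3.* By Proposition 4.1(i) and (4.5), $|\hat p_e-p_e|=o_P(1)(p_e\vee t_n)$ uniformly on the cube. Applying this to the finitely many sums in (2.1) shows that $(\hat h_n\vee t_n)/(h\vee t_n)\to1$ uniformly, in probability. Now use Corollary 2.4 with $w=h^\omega$ and $\varepsilon_n=t_n^\omega$. ∎

## 5 Auxiliary results

**Lemma 5.1.** *Assume Condition 2.1. Let $p=p_e$ for some $e$, with partial derivatives $\dot p_j$, and let $K_1=2^dK$.*

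*(i) We have $|\dot p_j|\le1$ and $\tau(u_j)\dot p_j(u)^2\le4K_1p(u)$.*

*(ii) Let $u,v\in[0,1]^d$ satisfy (4.14), and put $\Delta=v-u$. Then, with constants depending only on $d$ and $K$,*
$$\Big|p(v)-p(u)-\sum_j\dot p_j(u)\Delta_j\Big|\lesssim\delta,\qquad|p(v)-p(u)|+\sum_j|\dot p_j(u)\Delta_j|\lesssim\sqrt{\delta\{p(u)\vee\delta\}}.$$

*(iii) We have $\tau(u_j)\dot p_j(u)=o\{\sqrt{p(u)}\}$ as $p(u)\to0$.*

*Proof.* Because the margins are uniform, $p$ is 1-Lipschitz in each coordinate. By inclusion–exclusion, $p$ is a signed sum of at most $2^d$ margins of $C$. It therefore satisfies Condition 2.1 with $K_1$ in place of $K$.

(i) Let $\tau=\tau(u_j)>0$. For $|y|\le\tau/2$ we have $\tau(u_j+y)\ge\tau/2$. Since $p\ge0$, Taylor's formula in the $j$th coordinate gives
$$0\le p(u)+y\dot p_j(u)+K_1y^2/\tau.$$
Choose $y=-\tau\dot p_j(u)/(2K_1)$.

(ii) If $\bar u_j\le\delta$, then $|\Delta_j|\le7\delta$, and replacing $v_j$ by $u_j$ changes the Taylor remainder by at most $14\delta$. For the first bound we may thus assume that every coordinate with $\Delta_j\ne0$ has $\bar u_j>\delta$. For these coordinates, $|\Delta_j|\le7\sqrt{2\delta\tau(u_j)}$. By concavity, $\tau(u_j+t\Delta_j)\ge(1-t)\tau(u_j)$ for $0\le t<1$. The remainder is therefore bounded by
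$$\int_0^1(1-t)\sum_{j,k}|\ddot p_{jk}(u+t\Delta)\Delta_j\Delta_k|\,dt\le K_1\Big(\sum_{j}\frac{|\Delta_j|}{\sqrt{\tau(u_j)}}\Big)^2\lesssim\delta,$$
where the sums run over the coordinates that move. The second bound follows from the first, together with (i) and (4.14).

(iii) By compactness, it suffices to consider sequences $u^k\to u^*$ with $p(u^*)=0$. If $u_j^*\in\{0,1\}$, the claim follows from (i).

Otherwise, note that $p$ is nonnegative and monotone in the $j$th coordinate. It thus vanishes on one side of $u^*$ in that coordinate, and $\dot p_j(u^*)=\ddot p_{jj}(u^*)=0$. Given $\epsilon>0$, we have $|\ddot p_{jj}|\le\epsilon$ near $u^*$. Taylor's formula at $u^k$, with increment $-\dot p_j(u^k)/\epsilon\to0$, gives $\dot p_j(u^k)^2\le2\epsilon p(u^k)$ for large $k$. ∎

The use of random signs in the next lemma is taken from Rio (2000, Chapter 1).

**Lemma 5.2.** *For $q\in\mathbb N$ and a Borel set $A$, let*
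$$R(A)=n^{-1/2}\sum_{i=1}^n\{\mathbb P(U_i\in A\mid\mathcal F_{i-q})-P(A)\}.$$

*(i) For disjoint $A_1,\dots,A_N$, we have $\sum_l\mathbb ER(A_l)^2\le16\sum_{k\ge q}\alpha^{[X]}(k)$.*

*(ii) For $0<t\le1$,*
$$\mathbb E\exp\Big[\frac{t\sqrt n}q\big\{|\alpha_n(A)|-2|R(A)|-t\sqrt nP(A)\big\}\Big]\le2.$$

*Proof.* (i) Let $f=\sum_ls_l\mathbf 1_{A_l}$ with signs $s_l=\pm1$, and put $\xi_i=\mathbb E\{f(U_i)\mid\mathcal F_{i-q}\}-Pf$. For $k\ge0$, (4.1) gives
$$|\mathbb E\xi_i\xi_{i+k}|=|\operatorname{Cov}\{\xi_i,f(U_{i+k})\}|\le8\alpha^{[X]}(q+k).$$
Thus $\mathbb E\{\sum_ls_lR(A_l)\}^2\le16\sum_{k\ge q}\alpha^{[X]}(k)$. Average over all choices of signs.

(ii) Put $\pi_i=\mathbb P(U_i\in A\mid\mathcal F_{i-q})$ and $\zeta_i=s\{\mathbf 1_A(U_i)-\pi_i\}-t^2\pi_i$, where $s=\pm t$. Since $\exp(s)-1-s\le s^2$, we have $\mathbb E\{\exp(\zeta_i)\mid\mathcal F_{i-q}\}\le1$. Hence the sum of the $\zeta_i$ over any residue class modulo $q$ has exponential moment at most one. By convexity, $\mathbb E\exp(q^{-1}\sum_{i\le n}\zeta_i)\le1$. Finally,
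$$\sum_{i\le n}\zeta_i=s\sqrt n\{\alpha_n(A)-R(A)\}-t^2\{nP(A)+\sqrt nR(A)\}.$$
Adding the bounds for the two values of $s$ proves the claim. ∎

The last lemma uses two published results.

- **Freedman (1975).** Let $N$ be the terminal value of a martingale starting at zero, with increments bounded by $c$ and predictable variation $V$. Then $\mathbb P(|N|\ge x,\,V\le v)\le2\exp\{-x^2/(2v+2cx)\}$.
- **Talagrand (1987; 2014, Section 2.4).** Let $S$ and $Z$ be processes on a finite set, with $Z$ centered Gaussian. Suppose that $\mathbb P(|S_s-S_t|\ge x)\le2\exp[-x^2/\{2\mathbb E(Z_s-Z_t)^2\}]$ for all $s\ne t$ and $x>0$. Then $\mathbb E\max_{s,t}|S_s-S_t|\le L_0\,\mathbb E\max_tZ_t$, where $L_0$ is universal.

**Lemma 5.3.** *Assume exponential mixing. Let $\mathcal H_n$ be sets of $O(n^A)$ functions with $Pf=0$, $Pf^2\le A$ and $\|f\|_\infty\le m_n$, where $A$ is a constant and $m_n=o(\sqrt n/\log^4n)$. Let $(Z_f)_{f\in\mathcal H_n}$ be centered Gaussian with covariance $\Gamma$. Then, for a universal constant $L$,*
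$$\mathbb E\Big[1\wedge\max_{f\in\mathcal H_n}|\alpha_n(f)|\Big]\le L\,\mathbb E\max_{f\in\mathcal H_n}|Z_f|+o(1).$$

*Proof.* We may assume that $0\in\mathcal H_n$ and $m_n\ge1$. Choose integers $q=q_n$ such that
$$q/\log^3n\to\infty,\qquad\beta_n:=qm_n/\sqrt n=o(1/\log n).$$
For $1\le k\le n/q$, let $Y_k(f)=n^{-1/2}\sum_{(k-1)q<i\le kq}f(U_i)$, and write $\mathbb E_k=\mathbb E(\cdot\mid\mathcal F_{(k-2)q})$.

Let $f$ be a difference of two members of $\mathcal H_n$. Then $|Y_k(f)|\le2\beta_n$. The autocovariances $\gamma_i$ of $f(U_i)$ satisfy $|\gamma_i|\lesssim1\wedge na^i$, so $\sum_{i\ge1}i|\gamma_i|\lesssim\log^2n$. For some constant $A'$, therefore,
$$n\,\mathbb EY_k(f)^2=q\,\Gamma(f,f)-2\sum_{i\ge1}(i\wedge q)\gamma_i\le q\,\Gamma(f,f)+A'\log^2n.\tag{5.1}$$

Let $E_n$ be the event that, for all $k$ and all such differences $f$,
$$|\mathbb E_kY_k(f)|\le n^{-2},\qquad|\mathbb E_kY_k(f)^2-\mathbb EY_k(f)^2|\le n^{-2}.$$
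By (4.1), both left-hand sides have expectation $O\{\alpha^{[X]}(q)\}$, which decays faster than every power of $n$. There are only polynomially many conditions, so $\mathbb P(E_n)\to1$.

The sum $N(f)=\sum_{k\text{ odd}}\{Y_k(f)-\mathbb E_kY_k(f)\}$ is linear in $f$. It is the terminal value of a martingale with increments bounded by $4\beta_n$. By (5.1), on $E_n$ its predictable variation is at most $\Gamma(f,f)+A'q^{-1}\log^2n+n^{-1}$. Put
$$\zeta_n^2=A'q^{-1}\log^2n+n^{-1}+8\beta_n=o(1/\log n).$$
For $f\in\mathcal H_n$, let $S_f$ be $\mathbf 1_{E_n}N(f)$ truncated to $[-1,1]$. Freedman's inequality gives, for $0<x\le2$,
$$\mathbb P(|S_f-S_{f'}|\ge x)\le2\exp\Big[-\frac{x^2}{2\{\Gamma(f-f',f-f')+\zeta_n^2\}}\Big].$$
For $x>2$ the bound is trivial.

Apply Talagrand's theorem with the Gaussian process $Z_f+\zeta_n\xi_f$, where the $\xi_f$ are standard normal, independent of each other and of $Z$. Since $S_0=0$,
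$$\mathbb E\max_f|S_f|\le L_0\,\mathbb E\max_f|Z_f|+L_0\zeta_n\sqrt{2\log|\mathcal H_n|}=L_0\,\mathbb E\max_f|Z_f|+o(1).$$
The even blocks are treated in the same way. On $E_n$, the conditional means and the incomplete last block contribute at most $n^{-1}+\beta_n$ to $|\alpha_n(f)|$. The claim follows with $L=2L_0$. ∎
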